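# On Polynomial Formulations of Bounded Degree for $k$-Maximal Independent Sets of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasundaram and Butenko expressed the independence number of an $n$-vertex graph as a maximum over $[0,1]^n$, with local maximizers corresponding one-to-one to maximal independent sets. We show that the correspondence can be tightened to any level between maximal and maximum, on the same hypercube and without auxiliary variables. For every graph with $n\ge14$ vertices and every $k\in\{1,\dots,n\}$, we construct in polynomial time a polynomial whose maximum is the independence number. Its local maximizers are exactly the independent sets that cannot be enlarged by an exchange removing fewer than $k$ vertices. Its degree is bounded by a large absolute constant, independent of both $n$ and $k$. The result follows from a theorem on 0-1 polynomial programs of bounded degree with integer data. That theorem covers every neighborhood that contains the single flips and is defined by one polynomial inequality of bounded degree.

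**Key words:** Global optimization, Local maxima, Maximum independent set, Polynomial programming

## 1. Introduction

A continuous formulation of a discrete problem introduces its own notion of local optimality, and it is natural to ask what this notion means combinatorially. For the quadratic program of Motzkin and Straus (1965), the question was studied by Gibbons et al. (1997). The regularizations of Bomze (1997) and of Hungerford and Rinaldi (2019) have local maximizers that correspond exactly to maximal cliques. On the unit hypercube, Balasundaram and Butenko (2006) proved that

$$\alpha(G)=\max_{x\in[0,1]^n}\Bigg\{\sum_{i\in V}\frac{x_i}{1+\sum_{j\in N(i)}x_j}-\sum_{\{i,j\}\in E}x_ix_j\Bigg\},\tag{1}$$

and that the local maximizers of (1) are the incidence vectors of maximal independent sets. They also showed that these are its local maximizers in the Hamming neighborhood of radius 1.

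Mahdavi Pajouh et al. (2013) related the local maxima of a quadratic formulation on the hypercube to the Hamming neighborhoods of radius 1 and 2. Alkhouri et al. (2024) gave another quadratic model whose local optima correspond to maximal independent sets. Banerjee et al. (2026) gave a relaxation of general Ising problems that preserves single-flip local minima. On the simplex, Butenko et al. (2022) obtained a hierarchy of polynomial programs with shrinking sets of local maxima. Only global maxima remain at its last level, whose degree is the clique number. Non-global optima can also be sent to infinity by adding unbounded variables, if the optimal value is known (Sohl-Dickstein and Kawaguchi, 2019).

In this paper we keep the feasible region and the encoding of (1), and make continuous local optimality coincide with optimality in a Hamming neighborhood of any prescribed radius. The objective is a polynomial whose degree bound depends neither on the graph nor on the radius. Radius 1 gives the correspondence known for (1). Larger radii give the independent sets that resist larger exchanges, and ultimately the maximum independent sets alone. The construction requires $n\ge14$. It applies to every 0-1 polynomial program of bounded degree with integer coefficients, and to neighborhoods more general than Hamming balls. We know of no earlier formulation with these properties. The result is structural and does not give a faster algorithm.

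We borrow the idea that a hard search problem can be encoded in the feasible directions at a degenerate stationary point. It is due to Murty and Kabadi (1987) and Pardalos and Schnitger (1988), and Ahmadi and Zhang (2022) used it to prove that finding a local optimum of a quadratic program is NP-hard. Furman et al. (2026) discuss a similar role of degenerate saddle points in tensor networks. Our task is to turn each such direction into an ascent to a better vertex of the hypercube, with no spare coordinates and no new local maxima.

Section 2 fixes the terminology. Section 3 states the results and gives the formulation, whose local maxima are determined in Section 4. Section 5 specializes to independent sets. Section 6 shows that degeneracy is unavoidable unless P = NP, and Section 7 concludes.

## 2. Definitions and Notations

Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, $N(i)$ is the set of neighbors of $i$, and $\alpha(G)$ is the independence number. We write $x\equiv I$ if $x$ is the incidence vector of $I\subseteq V$. An independent set $I$ is *$k$-maximal* if there is no independent set $I'$ with $|I'|>|I|$ and $|I\setminus I'|<k$. Thus the 1-maximal sets are the maximal independent sets, and the $n$-maximal sets are the maximum ones.

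Local maximizers are taken relative to $[0,1]^n$ with the Euclidean norm $\|\cdot\|$. Polynomials are given by their lists of coefficients. The polynomial

$$H(x,x')=\sum_{i\in V}(x_i-x_i')^2$$

equals the Hamming distance on binary vectors.

A polynomial $q(x,x')$ in $2n$ variables with integer coefficients is *admissible* if $q(x,x')\ge0$ for all binary $x,x'$ with $H(x,x')\le1$. It defines the neighborhoods

$$\mathcal N_q(x)=\{x'\in\{0,1\}^n:\ q(x,x')\ge0\}.$$

Given an objective $p$, a binary vector $x$ is *$q$-optimal* if $p(x')\le p(x)$ for all $x'\in\mathcal N_q(x)$. For example, $q=r-H$ with an integer $r\ge1$ gives the Hamming neighborhood of radius $r$.

## 3. Continuous Global Optimization Formulation

Our result for graphs is the following.

**THEOREM 1.** *Let $G$ have $n\ge14$ vertices and let $1\le k\le n$. One can compute, in time polynomial in $n$, a polynomial $F_k\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $2800$ such that*

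$$\alpha(G)=\max_{x\in[0,1]^n}F_k(x),\tag{2}$$

*and $x$ is a local maximizer of (2) if and only if $x\equiv I$ for a $k$-maximal independent set $I$. Every such maximizer is strict and has value $|I|$.*

It will be deduced in Section 5 from a more general statement.

**THEOREM 2.** *Fix an integer $d\ge2$ and let $n\ge14$. Let $p$ be a multilinear polynomial in $n$ variables with integer coefficients and let $q$ be admissible, both of degree at most $d$. One can compute in polynomial time a polynomial $F\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $700d^2$ such that*

1. *$F=p$ on $\{0,1\}^n$;*
2. *the local maximizers of $F$ over $[0,1]^n$ are exactly the $q$-optimal binary vectors, and all of them are strict.*

We first describe the construction informally. Each coordinate in the first third of $x$ has ten preferred values. The two extreme values have their usual meaning, while the eight inner values record three bits. These coordinates can therefore store a whole binary vector while the others cross the hypercube.

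Near a vertex, the direction in which the other coordinates are displaced proposes a new position $y$ for the first third. The size of the displacement determines a weight $w$, which shifts the objective from the current position to the proposed one. A term of order $\sqrt w$ blocks proposals outside the neighborhood, and a penalty discourages $w>1$.

We now give the details. Put

$$m=\lceil n/3\rceil,\qquad \nu=9m+1,\qquad \eta=\frac1{2n},\qquad\delta=\frac1{100n^2}.$$

Since $n\ge14$, we have $2m+4\le n\le3m$ and

$$\delta(81m+5)<\eta.\tag{3}$$

Let $W=\{1,\dots,m\}$ and $U=V\setminus W$. The sets $U_j=\{j+m,j+2m\}\cap V$, $j\in W$, partition $U$. For $\ell\in\{1,\dots,8\}$ and $j\in W$, let $c_j(\ell),c_{j+m}(\ell),c_{j+2m}(\ell)$ be the three binary digits of $\ell-1$.

Let $\mathcal T=\{0,1,\dots,9\}$ and $\pi(r)=\prod_{\ell\in\mathcal T}(r-\ell)$. For $\ell\in\mathcal T$, let $\lambda_\ell$ be the Hermite interpolation polynomial of degree at most 19 that equals 1 at $\ell$, equals 0 on $\mathcal T\setminus\{\ell\}$, and has zero derivative on $\mathcal T$. For $a\in\mathbb R^U$ and $y\in\mathbb R^W$ define

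$$
\begin{aligned}
X_j(a,y)&=\lambda_9(y_j)+\sum_{\ell=1}^8\lambda_\ell(y_j)c_j(\ell)&&(j\in W),\\
X_i(a,y)&=\big(\lambda_0(y_j)+\lambda_9(y_j)\big)a_i+\sum_{\ell=1}^8\lambda_\ell(y_j)c_i(\ell)&&(j\in W,\ i\in U_j),
\end{aligned}
$$

and, with $X=(X_1,\dots,X_n)$,

$$\Phi_0(a,y)=p(X(a,y))-\eta\sum_{j\in W}\sum_{\ell=1}^8\lambda_\ell(y_j)\Big(1+\sum_{i\in U_j}\big(a_i+c_i(\ell)-2a_ic_i(\ell)\big)\Big).$$

Choose an integer $M$ such that $|\partial^2\Phi_0/\partial y_j^2|\le M-1$ on $[0,1]^U\times[0,\nu]^W$ for all $j$, and set

$$\Phi(a,y)=\Phi_0(a,y)-M\sum_{j\in W}\pi(y_j)^2.$$

Since $p$ is multilinear, $\Phi$ is affine in each $a_i$.

For $y\in\mathcal T^W$, let $J(y)=\{j\in W:1\le y_j\le8\}$. If $j\in J(y)$, then $X_i=c_i(y_j)$ for all $i\in\{j\}\cup U_j$. Otherwise $X_j=y_j/9$ and $X_i=a_i$ for $i\in U_j$. For $a\in[0,1]^U$ and $y\in\mathcal T^W$ we have

$$\Phi(a,y)=p(X(a,y))-\eta\sum_{j\in J(y)}\Big(1+\sum_{i\in U_j}|a_i-c_i(y_j)|\Big),\tag{4}$$

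where the subtracted term lies in $[0,\frac12]$. For $r\ge0$, let $\hat r$ denote an element of $\mathcal T$ nearest to $r$.

**LEMMA 1.** *Let $a\in[0,1]^U$, $y\in[0,\nu]^W$ and $j\in W$.*

*(a) Replacing $y_j$ by $\hat y_j$ increases $\Phi$ by at least $(y_j-\hat y_j)^2$.*

*(b) If $y_j\in(0,9)\setminus\mathcal T$, then $y_j$ is not a local maximizer of $\Phi$ as a function of this coordinate.*

*Proof.* For $r\ge0$ we have $|\pi(r)|\ge|r-\hat r|$. Indeed, the other nine factors $|r-\ell|$ are all at least $\frac12$, at most one of them is less than 1, and one of them exceeds 4.

Let $\psi(r)$ denote $\Phi_0$ as a function of $r=y_j$. Since $\psi'$ vanishes on $\mathcal T$,

$$|\psi'(r)|\le(M-1)|r-\hat r|,\qquad|\psi(r)-\psi(\hat r)|\le(M-1)(r-\hat r)^2.$$

The second inequality gives (a).

For (b), suppose that $\psi-M\pi^2$ is stationary at $r\notin\mathcal T$. Then $2M|\pi\pi'|=|\psi'|\le M|\pi|$, so $|\pi'|\le\frac12$. As in Laguerre's inequality,

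$$\pi'^2-\pi\pi''=\pi^2\sum_{\ell\in\mathcal T}(r-\ell)^{-2}\ge1.$$

Hence $(\psi-M\pi^2)''\ge-(M-1)-2M(2\pi'^2-1)\ge1$. □

Let $R$ be 1 plus the sum of the absolute values of the coefficients of $q$. For $s\in\mathbb R^W$ and $\xi\in\mathbb R$, let $Q(a,s,y,\xi)$ be obtained from the expansion of

$$\sum_{j\in W}\pi(y_j)^2+\Big(q\big(X(a,s),X(a,y)\big)-R\xi\Big)^2$$

by replacing every positive power of each $a_i$ by $a_i$. This does not change the values at binary $a$. Since $Q$ is affine in each $a_i$, it follows that $Q\ge0$ whenever $a\in[0,1]^U$. For binary $a$,

$$Q(a,s,y,\xi)=0\iff y\in\mathcal T^W\ \text{ and }\ q\big(X(a,s),X(a,y)\big)=R\xi.\tag{5}$$

Define also

$$
\begin{aligned}
P(a,s)&=\Phi(a,s)-\delta\sum_{i\in U}a_i(1-a_i),\\
\Delta(a,s,y)&=\Phi(a,y)-\Phi(a,s)-\delta\|y-s\|^2-5\delta,\\
\Psi(a,s,y,w)&=P(a,s)+w\Delta(a,s,y)+\delta w^2,\\
\Pi(w,t)&=w^3(w+t-1)^2.
\end{aligned}
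$$

Consider the box

$$a\in[0,1]^U,\quad s\in[0,9]^W,\quad y\in[0,\nu]^W,\quad\xi\in[0,\nu],\quad w\in[0,2].$$

Choose an integer $L\ge1$ that bounds, on this box, the value of $Q$, the norms of the gradients of $\Psi$ and $Q$, and the spectral norms of their Hessians. Taking $w=0$ shows that $L$ also bounds $|\Delta|$, $|\partial\Delta/\partial a_i|$ and $\|\nabla_s\Phi(a,s)\|$. The remaining constants are

$$D=38d,\qquad K=4D+4,\qquad B=\frac{(2K-1)!}{((K-1)!)^2},$$

$$\tau=\frac{\delta^2}{L^2},\qquad\Lambda=\frac L\tau,\qquad w_0=\frac{\delta}{50\Lambda},\qquad\beta=w_0^3,\qquad\varepsilon=\frac\beta B.$$

The polynomial

$$h(r)=B\int_0^r\big(u(1-u)\big)^{K-1}du$$

is an increasing homeomorphism of $[0,1]$. From $h(1)=1$ we get $B\ge4^{K-1}\ge3K$, and therefore

$$2\varepsilon\le8^{-(D+1)},\qquad3nKB\varepsilon^2\le n\beta^2\le\beta w_0,\qquad9L\beta<\delta.\tag{6}$$

Finally, we express all the arguments in terms of $x$. Let $Z=\{m+1,\dots,n-2\}$, which contains $m+1,\dots,2m+2$. For $i\in U$ and $j\in W$ put

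$$a_i=h(x_i),\qquad z_i=x_i(1-x_i),\qquad s_j=9x_j,\qquad S=\sum_{i\in Z}z_i,$$

$$y_j=\frac{\nu z_{m+j}}S,\qquad\xi=\frac{\nu z_{2m+1}}S,\qquad v=\frac{z_nS^D}\varepsilon,\qquad w=v^2,\qquad t=\frac{z_{n-1}}\varepsilon.$$

If $S=0$, set $y=0$ and $\xi=0$. On the hypercube, all $y_j$ and $\xi$ lie in $[0,\nu]$. The objective function is

$$F(x)=\Psi(a,s,y,w)-\tau v\,Q(a,s,y,\xi)-\Lambda\,\Pi(w,t).\tag{7}$$

Note that

$$F(x)=P(a,s)\quad\text{whenever }z_nS=0.\tag{8}$$

**LEMMA 2.** *On $[0,1]^n$, the function $F$ is a polynomial of degree at most $700d^2$, and it agrees with $p$ on binary vectors. For fixed $d$, it can be computed in polynomial time.*

*Proof.* Both $Q$ and $\Delta$ have degree at most $D$ in $(y,\xi)$. Hence $S^DQ$ and $S^D\Delta$ are forms of degree $D$ in $(z_i)_{i\in Z}$, with coefficients polynomial in $(a,s)$. These forms vanish at the points of the hypercube where $S=0$. Thus $vQ$, $w\Delta$ and $F$ are polynomials in $x$.

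The degrees of $h$ and $v$ are $304d+7$ and $76d+2$. The polynomial $Q$ has degree at most $2d$ in $a$ and $38d$ in $s$, so $vQ$ has degree at most $608d^2+128d+2$. Similarly, $\Phi(a,s)$ and $w\Delta$ have degree at most $304d^2+178d+4$. The other terms have degree at most $760d+20$. All these bounds are at most $700d^2$ for $d\ge2$.

For binary $x$ we have $X(a,s)=x$ and $J(s)=\emptyset$, so $F(x)=p(x)$ by (4) and (8).

For fixed $d$, every polynomial above has bounded degree in $O(n)$ variables and can be expanded in polynomial time. Suitable $M$ and $L$ are obtained by bounding the relevant polynomials monomial by monomial. All constants then have polynomial encoding length. □

## 4. Local Maxima

We first show that $w=0$ at every local maximizer of (7). The following criterion will exclude large values of $w$ and $t$. Variables used as subscripts denote partial derivatives.

**LEMMA 3.** *Let $i\in U$ and $0<x_i<1$. Suppose that, with the other coordinates fixed, $F=T(\log z_i,a_i)$ for a smooth function $T(\zeta,b)$. Put $\Gamma=T_{\zeta\zeta}-KT_\zeta$. If*

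$$T_{bb}=2\delta,\qquad T_\zeta\le0,\qquad T_{\zeta b}^2\le\delta\Gamma$$

*at the given point, then $x$ is not a local maximizer of $F$.*

*Proof.* Use $b=h(x_i)$ as the coordinate, and let $\zeta(b)=\log z_i$. The derivative of $z_i^K$ with respect to $b$ is $K(1-2x_i)/B$, which is decreasing. Thus $e^{K\zeta}$ is concave in $b$, that is, $\zeta''\le-K\zeta'^2$. Consequently,

$$\frac{d^2F}{db^2}=T_{\zeta\zeta}\zeta'^2+T_\zeta\zeta''+2T_{\zeta b}\zeta'+2\delta\ge\Gamma\zeta'^2-2\sqrt{\delta\Gamma}\,|\zeta'|+2\delta\ge\delta>0.\qquad\square$$

**LEMMA 4.** *At every local maximizer of $F$ we have $w=0$.*

*Proof.* Suppose that $x$ is a local maximizer with $w>0$. Then $z_n>0$ and $S>0$. In (7), the second partial derivative with respect to any $a_i$, with all other arguments fixed, is $2\delta$. So the first hypothesis of Lemma 3 holds in Steps 1 and 2 below.

*Step 1: $t<2$.* Assume $t\ge2$ and take $i=n-1$, so that $t=e^\zeta/\varepsilon$. Then $T_{\zeta b}=0$ and

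$$T_\zeta=-2\Lambda w^3t(w+t-1)\le0,\qquad\Gamma=2\Lambda w^3t\big((K-2)t+(K-1)(w-1)\big)\ge0.$$

This contradicts Lemma 3.

*Step 2: $w<2$.* Assume $w\ge2$ and take $i=n$, so that $v=e^\zeta S^D/\varepsilon$. With $r=w/(w+t-1)\in(0,2]$,

$$\Pi_\zeta=2(3+2r)\Pi\ge6w^3,\qquad\Pi_{\zeta\zeta}=4(9+14r+2r^2)\Pi\le14\,\Pi_\zeta.$$

The other terms of (7) that depend on $\zeta$ are $-\tau vQ+w\Delta+\delta w^2$. The first and second $\zeta$-derivatives of this sum are at most $Lv+4Lw+16\delta w^2\le3Lw^2$ in absolute value. Also $|T_{\zeta b}|\le Lv+2Lw\le3Lw$. Since $\Lambda\ge L$ and $K\ge20$,

$$T_\zeta\le3Lw^2-6\Lambda w^3<0,\qquad\Gamma\ge6(K-14)\Lambda w^3-3(K+1)Lw^2\ge9\Lambda w^2.$$

As $\delta\Lambda\ge L^2$, we get $T_{\zeta b}^2\le\delta\Gamma$, again contradicting Lemma 3.

*Step 3: varying $w$ and $t$.* Let $\mu=\min\{z_n,S\}$. Then $\mu^{D+1}\le\varepsilon\sqrt w$. By (6) and Steps 1 and 2,

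$$\mu\le\tfrac18,\qquad\mu^K\le\varepsilon^4w^2,\qquad z_{n-1}\le2\varepsilon\le\tfrac18.$$

If $z_n\le S$, put $A=\{n\}$ and $\kappa=2$. Otherwise put $A=Z$ and $\kappa=2D$. In both cases $z_i\le\mu$ for $i\in A$.

For $(\omega,\theta)$ near $(w,t)$ with $\theta\ge0$, modify $x$ by multiplying every $z_i$, $i\in A$, by $(\omega/w)^{1/\kappa}$ and setting $z_{n-1}=\varepsilon\theta$. Each affected $x_i$ stays on its side of $\frac12$, and the other coordinates stay fixed. The new point is feasible and depends smoothly on $(\omega,\theta)$. It has the same $s,y,\xi$, while $(w,t)$ becomes $(\omega,\theta)$. Its objective value is $\Theta(\omega,\theta)-\Lambda\Pi(\omega,\theta)$, where

$$\Theta(\omega,\theta)=\Psi\big(a(\omega,\theta),s,y,\omega\big)-\tau\sqrt\omega\,Q\big(a(\omega,\theta),s,y,\xi\big).$$

Thus $(w,t)$ is a local maximizer of $\Theta-\Lambda\Pi$ subject to $\theta\ge0$.

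We check that $a$ changes very little. On either side of $\frac12$ we have $da_i/dz_i=\pm Bz_i^{K-1}(1-4z_i)^{-1/2}$. For $z_i\le\frac18$ this gives

$$|da_i/dz_i|\le2Bz_i^{K-1},\qquad|d^2a_i/dz_i^2|\le2KBz_i^{K-2}.$$

For $i\in A$, the first two $\omega$-derivatives of $z_i$ at $\omega=w$ are bounded in absolute value by $z_i/w$ and $z_i/w^2$. Hence, at $(w,t)$,

$$\Big|\frac{\partial a_i}{\partial\omega}\Big|\le2B\varepsilon^4w,\qquad\Big|\frac{\partial^2a_i}{\partial\omega^2}\Big|\le3KB\varepsilon^4\qquad(i\in A),$$

$$\Big|\frac{\partial a_{n-1}}{\partial\theta}\Big|\le4B\varepsilon^2,\qquad\Big|\frac{\partial^2a_{n-1}}{\partial\theta^2}\Big|\le2KB\varepsilon^2.$$

Let primes denote derivatives at $(w,t)$ along a straight line in the $(\omega,\theta)$-plane. By (6),

$$\|a'\|\le\beta w,\qquad\|a''\|\le\beta.\tag{9}$$

This holds for the direction $(1,0)$ in all cases, and for $(0,1)$ and $(1,-1)$ when $w>w_0$.

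Consider the direction $(1,0)$, or the direction $(1,-1)$ with $w>w_0$. The first term of $\Theta$ has second derivative at least

$$2\delta-L\big(2\|a'\|+\|a'\|^2+\|a''\|\big)\ge2\delta-6L\beta.$$

Moreover $Q\ge0$, $|Q'|\le L\beta w$ and $|Q''|\le L(4\beta^2+\beta)$. So the second term has second derivative

$$\tau\Big(\frac Q{4w^{3/2}}-\frac{Q'}{\sqrt w}-\sqrt w\,Q''\Big)\ge-3L\beta.$$

By (6), along these directions

$$\Theta''>\delta.\tag{10}$$

*Step 4: the contradiction.* Put $\sigma=w+t-1$. There are three cases.

*Case 1: $w\le w_0$.* Here $|\sigma|\le2$. Along $(1,0)$,

$$\Pi''=6w\sigma^2+12w^2\sigma+2w^3\le50w_0.$$

Thus $\Lambda\Pi''\le\delta<\Theta''$, contrary to local maximality.

*Case 2: $w>w_0$ and $t>0$.* Stationarity in $\theta$ and (9) give $2\Lambda w^3|\sigma|=|\Theta_\theta|\le2L\beta w$. Therefore $|\sigma|\le\beta/w^2\le w_0$. Along $(1,-1)$ we then have $\Pi''=6w\sigma^2\le50w_0$, and (10) gives the same contradiction.

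*Case 3: $w>w_0$ and $t=0$.* Now $\partial a_{n-1}/\partial\theta=0$. The one-sided optimality condition in $\theta$ is $-2\Lambda w^3(w-1)\le0$, so $w\ge1$. Stationarity in $\omega$, together with $Q\ge0$ and (9), gives

$$0\le2\Lambda(w-1)\le\Lambda\Pi_w=\Theta_\omega\le\Psi_w+4L\beta\le2L.$$

Hence

$$1\le w\le1+\tau,\qquad\Psi_w>-\delta.\tag{11}$$

Next we vary the coordinates in $W$, which affects only $s$. We have

$$\nabla_sF=(1-w)\nabla_s\Phi(a,s)-\tau\sqrt w\,\nabla_sQ+2\delta w(y-s).$$

The first two terms together have norm at most $3\tau L$. Let $\bar y_j=\min\{y_j,9\}$. The direction $\bar y-s$ is feasible, and $(y-s)^T(\bar y-s)\ge\|\bar y-s\|^2$. Therefore

$$0\ge\nabla_sF^T(\bar y-s)\ge2\delta\|\bar y-s\|^2-3\tau L\|\bar y-s\|,$$

so $\|\bar y-s\|\le3\tau L/(2\delta)$. Applying Lemma 1(a) to the coordinates with $y_j>9$, we obtain

$$\Phi(a,y)\le\Phi(a,\bar y)\le\Phi(a,s)+L\|\bar y-s\|\le\Phi(a,s)+\tfrac32\delta.$$

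It follows that $\Psi_w=\Delta+2\delta w\le\frac32\delta-5\delta+2\delta(1+\tau)<-\delta$, which contradicts (11). □

**THEOREM 3.** *Under the hypotheses of Theorem 2, every local maximizer $x$ of (7) is binary and $q$-optimal.*

*Proof.* By Lemma 4, $z_nS=0$. The function $P$ is strictly convex in each $a_i$. If $z_n>0$, then $S=0$, and (8) remains valid as $x_n$ varies. This contradicts local maximality, so $z_n=0$. Now (8) remains valid as any other coordinate varies. Strict convexity shows that $x_i=a_i\in\{0,1\}$ for all $i\in U$, and Lemma 1(b) shows that $s\in\mathcal T^W$. Thus $\tilde x=X(a,s)$ is a binary vector.

We claim that

$$\Phi(a,y)<\Phi(a,s)+\eta\quad\text{for all }y\in\mathcal T^W\text{ with }X(a,y)\in\mathcal N_q(\tilde x).\tag{12}$$

Given such a $y$, put $\xi=q(\tilde x,X(a,y))/R\in[0,1]$. Then $Q(a,s,y,\xi)=0$ by (5). For small $\theta>0$, let $x(\theta)$ be the point near $x$ with

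$$z_n=\theta,\quad z_{m+j}=\frac{\theta y_j}\nu\ \ (j\in W),\quad z_{2m+1}=\frac{\theta\xi}\nu,\quad z_{2m+2}=\frac\theta\nu\Big(\nu-\xi-\sum_{j\in W}y_j\Big),$$

and with all other coordinates unchanged. This point is feasible and realizes the chosen $y$ and $\xi$. It has $S=\theta$, $t=0$ and $w=\theta^{2D+2}/\varepsilon^2$. Its vector $a$ differs from that of $x$ by $O(\theta^K)=O(w^2)$, so $Q=O(w^2)$ there. Consequently,

$$F(x(\theta))-F(x)=w\,\Delta(a,s,y)+O(w^2)\qquad(\theta\to0).$$

Local maximality forces $\Delta(a,s,y)\le0$. Since $\|y-s\|^2\le81m$, inequality (3) gives (12).

Suppose that $a_i\ne c_i(s_j)$ for some $j\in J(s)$ and $i\in U_j$. Varying $x_i$ alone keeps $z_nS=0$. By (4) and (8), moving $a_i$ a distance $r>0$ toward $c_i(s_j)$ changes $F$ by $\eta r-\delta r(1-r)>0$, which is impossible. Hence $a_i=\tilde x_i$ for all $i\in U$, and

$$\Phi(a,s)=p(\tilde x)-\eta|J(s)|.$$

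Take $y_j=9\tilde x_j$ for $j\in W$. Then $X(a,y)=\tilde x\in\mathcal N_q(\tilde x)$ and $\Phi(a,y)=p(\tilde x)$, so (12) gives $J(s)=\emptyset$. Thus $x=\tilde x$ is binary and $\Phi(a,s)=p(x)$.

Finally, let $x'\in\mathcal N_q(x)$, and choose $y\in\{1,\dots,8\}^W$ with $X(a,y)=x'$. By (4) and (12),

$$p(x')-\tfrac12\le\Phi(a,y)<p(x)+\eta.$$

Both $p(x')$ and $p(x)$ are integers, so $p(x')\le p(x)$. □

**THEOREM 4.** *Under the hypotheses of Theorem 2, every $q$-optimal binary vector $x^o$ is a strict local maximizer of (7).*

*Proof.* Let $a^o,s^o$ be the values of $a,s$ at $x^o$. Suppose that $Q(a^o,s^o,y,\xi)=0$ for some $(y,\xi)\in[0,\nu]^{m+1}$. By (5), $y\in\mathcal T^W$ and $X(a^o,y)\in\mathcal N_q(x^o)$. Then (4) gives $\Phi(a^o,y)\le p(x^o)=\Phi(a^o,s^o)$, so $\Delta(a^o,s^o,y)<0$.

Thus $\max\{Q,-\Delta\}$ is positive at $(a^o,s^o)$ for every $(y,\xi)\in[0,\nu]^{m+1}$. By compactness, there is $c>0$ such that $\max\{Q,-\Delta\}\ge c$ for all $(a,s)$ near $(a^o,s^o)$ and all such $(y,\xi)$. Recall that $Q\ge0$ and $|\Delta|\le L$, and that $v\to0$ as $x\to x^o$. For feasible $x$ sufficiently close to $x^o$ we therefore have

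$$-\tau vQ+v^2\Delta+\delta v^4\le\max\{-\tau cv+Lv^2,\ -cv^2\}+\delta v^4\le0.$$

Using $\Pi\ge0$ and Lemma 1(a), we obtain

$$F(x)\le P(a,s)\le P(a,s^o)-\|s-s^o\|^2.\tag{13}$$

For $i\in U$, let $x^{(i)}$ be $x^o$ with coordinate $i$ flipped. It belongs to $\mathcal N_q(x^o)$ because $q$ is admissible. By (4) and multilinearity, the derivative of $P(\cdot,s^o)$ at $a^o$ along the $i$th edge of $[0,1]^U$ is

$$p(x^{(i)})-p(x^o)-\delta\le-\delta.$$

Hence $a^o$ is a strict local maximizer of $P(\cdot,s^o)$, with value $F(x^o)$. The map $x\mapsto(a,s)$ is continuous and injective, so (13) gives $F(x)<F(x^o)$ for all feasible $x\ne x^o$ near $x^o$. □

Lemma 2 and Theorems 3 and 4 together prove Theorem 2.

## 5. Formulations for Independent Sets

We apply Theorem 2 to the usual penalty function

$$p(x)=\sum_{i\in V}x_i-2\sum_{\{i,j\}\in E}x_ix_j.$$

Deleting from a vertex set an endpoint of an edge that it contains increases $p$. Adding a vertex with no neighbor in the set also increases $p$. At a maximal independent set, every flip decreases $p$. So the binary vectors with no improving flip are exactly the incidence vectors of maximal independent sets, and the maximum of $p$ over $\{0,1\}^n$ is $\alpha(G)$.

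*Proof of Theorem 1.* Let $F_k$ be given by Theorem 2 with $d=2$ and $q=2k-1-H$. A global maximizer of $F_k$ is a local one, hence binary, and (2) follows. It remains to identify the $q$-optimal vectors. Each of them corresponds to an independent set, so let $x\equiv I$ with $I$ independent.

Suppose that $I'$ is independent, $|I'|>|I|$ and $|I\setminus I'|<k$. After deleting vertices of $I'\setminus I$, we may assume $|I'|=|I|+1$. The Hamming distance between the two sets is then $2|I\setminus I'|+1\le2k-1$, so $x$ is not $q$-optimal.

Conversely, suppose that $x'\equiv I'$ satisfies $H(x,x')\le2k-1$ and $p(x')>|I|$. Every edge inside $I'$ has an endpoint outside $I$. Deleting that endpoint increases $p$ and decreases the distance to $x$, so we may assume that $I'$ is independent. Then $|I'|>|I|$ and $2|I\setminus I'|+1\le H(x,x')\le2k-1$. Hence $I$ is not $k$-maximal. □

**COROLLARY 1.** *For $n\ge14$, the local maximizers of $F_k$ over $[0,1]^n$ coincide with its local maximizers over $\{0,1\}^n$ in the Hamming neighborhood of radius $2k-1$. These sets are nested and shrink weakly as $k$ grows. They correspond to the maximal independent sets for $k=1$ and to the maximum independent sets for $k=n$.* □

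One can also prescribe the quality of the local maxima directly, without knowing $\alpha(G)$.

**COROLLARY 2.** *Let $n\ge14$ and let $\rho\in[0,1]$ be rational. One can compute in polynomial time a polynomial in $n$ variables, of degree at most $25200$, whose maximum over $[0,1]^n$ is $\alpha(G)$. Its local maximizers are exactly the incidence vectors of the maximal independent sets $I$ with $|I|\ge\rho\,\alpha(G)$.*

*Proof.* Write $\rho=\rho_1/\rho_2$ with integers $\rho_1\ge0$ and $\rho_2>0$. Apply Theorem 2 with $d=6$ and the admissible polynomial

$$q(x,x')=H(x,x')\big(H(x,x')-1\big)\big(\rho_1p(x')-\rho_2p(x)-1\big).$$

Every $q$-optimal vector corresponds to a maximal independent set, so let $x\equiv I$ for such a set. If $|I|<\rho\,\alpha(G)$, then any maximum independent set gives an improving element of $\mathcal N_q(x)$. If $|I|\ge\rho\,\alpha(G)$, then the last factor of $q$ is negative for every binary $x'$. In that case $\mathcal N_q(x)$ is the Hamming neighborhood of radius 1, and $x$ is $q$-optimal. □

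**REMARK.** Theorem 2 also applies to MAX CUT and to general 0-1 quadratic programs with integer data and $n\ge14$, for every Hamming radius. A graph with fewer than 14 vertices can be treated by adding isolated vertices, at the cost of the corresponding extra coordinates.

## 6. Degeneracy of Local Maxima

The objective in (1) is convex in each variable, and its local maximizers satisfy strict complementarity. Both properties are used in (Balasundaram and Butenko, 2006). The following observation, in the spirit of Murty and Kabadi (1987), shows that neither can be kept for $k=n$ unless P = NP.

**THEOREM 5.** *Suppose that every graph $G$ with $n\ge14$ is assigned a continuously differentiable function $f_G$ on $[0,1]^n$ whose local maximizers are exactly the incidence vectors of maximum independent sets. Suppose also that the signs of the partial derivatives of $f_G$ at a binary vector can be computed from $G$ in polynomial time. If $\mathrm P\ne\mathrm{NP}$, then some $f_G$ has a local maximizer at which a partial derivative vanishes, and this $f_G$ is not convex in the corresponding variable.*

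*Proof.* Assume that no partial derivative vanishes at any local maximizer. Then a binary $x$ is a local maximizer if and only if $(2x_i-1)\,\partial f_G/\partial x_i>0$ at $x$ for all $i$. We can thus test in polynomial time whether an independent set is maximum.

Given a graph $G'$ on at least 14 vertices and a positive integer $r\le|V(G')|$, add $r$ pairwise nonadjacent vertices, each joined to all of $G'$. They form a maximum independent set if and only if $\alpha(G')\le r$. Deciding this is NP-hard (Garey and Johnson, 1979), so P = NP.

Now let $\partial f_G/\partial x_i=0$ at a local maximizer $x$. If $f_G$ were convex in $x_i$, it would be nondecreasing along the $i$th edge leaving $x$, and hence constant on an initial segment of that edge. Points of this segment close to $x$ would be nonbinary local maximizers, a contradiction. □

## 7. Conclusion

For graphs with at least 14 vertices, the correspondence between local maxima and maximal independent sets extends to $k$-maximal independent sets for every $k$. It needs no additional variables and no growth in degree. More generally, for 0-1 programs of bounded degree with integer data, the hypercube can reproduce local optimality in any admissible neighborhood of bounded degree, even one of exponential size.

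We made no attempt to optimize the degree or the coefficients, and the formulation is not intended for numerical use. Finding a local maximizer of $F_n$ is NP-hard, since it yields a maximum independent set. The smallest degree for which Theorem 1 holds remains open.
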